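# The Price of Wavelet Selection under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a wavelet system when estimating the latest value of a drifting sequence from $n$ noisy observations. Baby et al. (2025) bound the point-wise error of soft-thresholding for any given system and leave the choice of system open. We first show that *no estimator* can compete with the better of two systems. For every pair of distinct compactly supported orthonormal wavelets, there are bounded signals on which the better bound is $\tilde O(\sigma/\sqrt n)$ while the minimax error is $\Omega(\sigma)$, the error of a single observation. We then determine the full trade-off under a regularity condition on the boundary wavelets. If the best bound in a finite library is at most $\eta$ at each of the last $k$ time-steps, the minimax error is $\tilde\Theta(\eta+\sigma/\sqrt k)$. Any fixed system of the highest order attains this rate, even when the best system changes at every step. In cumulative squared error, that system therefore matches, up to logarithms, an oracle that switches wavelets at every step for free.

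## 1 Introduction

When data drift over time, an estimator must decide how much of the past to use and what kind of trend to fit to it. The first decision is well understood. This paper concerns the second.

Concretely, we observe $y_t=\theta_t+\epsilon_t$ for $t=1,\dots,n$, where the $\epsilon_t$ are independent and $\sigma$-sub-Gaussian. We wish to estimate the latest value $\theta_n$.

Mazzetto and Upfal (2023) and Han et al. (2024) showed that the length of a moving average can be chosen from the data at almost no cost. Baby et al. (2025) replaced moving averages by wavelet soft-thresholding. For each wavelet system $W$, they bound the error at time $t$ by a quantity $B_t^W(\theta)$ that measures the sparsity of the coefficients affecting that time. Haar wavelets recover the moving-average guarantee, and smoother wavelets can do much better.

Neither choice wins throughout their experiments. They note that their bound for a general system carries no promise of being as good as the Haar guarantee, and they name wavelet selection as an open problem.

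The natural goal is an estimator whose error is comparable to
$$B_t^{\min}(\theta):=\min_{W\in\mathcal W}B_t^W(\theta)$$
for a library $\mathcal W$. For denoising a whole signal, the best basis in a library can be matched up to a logarithm (Donoho and Johnstone, 1994). The point-wise problem turns out to be very different.

Our contributions are as follows.

- We prove that $B_n^{\min}$ is unattainable for *every* pair of systems with different filters. The minimax error is $\Omega(\sigma/\sqrt k)$ even if one of the two systems has a bound of order $\sigma/\sqrt n$, up to logarithms, at all of the last $k$ steps (Theorem 3).
- We deduce that combining the Haar guarantee of Baby et al. with their guarantee for any other filter costs a factor $\Theta(\sqrt n)$ (Corollary 4).
- We prove a matching upper bound. The bound of a highest-order system is controlled by recent averages of $(B_t^{\min})^2$, however often the minimizing system changes (Theorem 6 and Corollary 7).
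- We obtain a cumulative oracle inequality against the best wavelet at each time-step, with no penalty for switching (Corollary 8).

Section 2 fixes the setting. Section 3 gives the lower bound and Section 4 the upper bounds. Related work and wavelet preliminaries are in Appendices A and B, followed by all remaining proofs.

## 2 Estimation with a Library of Wavelets

### 2.1 Algorithm

We index the past by its lag. For $s\ge0$, write $y^t(s)=y_{t-s}$ and $\theta^t(s)=\theta_{t-s}$, padding with zeros before time $1$. Let $n\ge 2$ and $J=\lceil\log_2n\rceil$.

A *filter* is a real polynomial $H$ with $H(0)\neq0$ and $H(1)=\sqrt2$ whose scaling function has orthonormal integer translates. The Haar and Daubechies filters are examples. A filter generates discrete wavelets on $\mathbb Z$, which we call *line wavelets* (Appendix B.1). They must be modified near lag $0$. The following definition records what we need from the modification.

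**Definition 1** (Wavelet system). A wavelet system $W$ with filter $H$ is an orthonormal family of wavelets in $\ell^2(\{0,1,\dots\})$, each with a level $j\ge1$. For every $J$, scaling vectors of level $J$ complete the wavelets of levels at most $J$ to an orthonormal basis $W_J$.

A basis vector $\psi$ is an *endpoint vector* if $\psi(0)\ne0$. We require integers $L,N\ge1$ such that:

- **(W1)** Every line wavelet of level $j$ supported in $[L2^j,\infty)$ is a wavelet of $W$ of level $j$.
- **(W2)** Each level $j$ has at most $L$ endpoint wavelets and at most $L$ endpoint scaling vectors. They are supported in $[0,L2^j)$ and satisfy $L^{-1}\le 2^{j/2}|\psi(0)|\le L$.
- **(W3)** The endpoint wavelets are orthogonal to polynomials of degree less than $N$.

The largest such $N$ is the *order* $N(W)$.

The usual Haar basis has order $1$. Appendix B.2 constructs systems from Daubechies filters of every order.

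Let $T_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. The soft-thresholding estimator and its sparsity bound are
$$\hat\theta_t^W=\sum_{\psi\in W_J}\psi(0)\,T_\lambda(\langle\psi,y^t\rangle),\qquad B_t^W(\theta)=\sum_{\psi\in W_J}|\psi(0)|\,\big(|\langle\psi,\theta^t\rangle|\wedge\lambda\big).$$

### 2.2 Analysis

The following is Lemma 1 of Baby et al. (2025), up to constants.

**Lemma 2.** *Let $\lambda\ge\sigma\sqrt{2\log(2L(J+1)/\delta)}$. For each $t$, with probability at least $1-\delta$,*
$$|\hat\theta^W_t-\theta_t|\le2B_t^W(\theta).$$

For constant $\delta$ we may take $\lambda\asymp\sigma\sqrt{\log\log n}$. Thus, when the system is given, a small bound at the single time $n$ suffices for accurate estimation.

Throughout, $c$ and $C$ denote positive constants that depend only on the wavelet systems involved. We use one value of $L$ for all of these systems.

## 3 Effect of Wavelet Selection on the Estimation Error

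We now give the estimator two systems and promise that one of them is excellent.

**Theorem 3.** *Let $W$ and $W'$ have different filters. For all $\sigma,\lambda>0$ and $1\le k\le n/C$, there are $\theta,\theta'\in[-\sigma,\sigma]^n$ with the following properties.*

1. *At every time $n-k<t\le n$,*
$$B_t^W(\theta)\le C\lambda/\sqrt n\qquad\text{and}\qquad B_t^{W'}(\theta')=0 .$$
2. *Under $N(0,\sigma^2)$ noise, every estimator of the final value has error at least $c\sigma/\sqrt k$, with probability at least $1/3$, on one of the two signals.*

For $k=1$, an estimator that is told the right system has error $\tilde O(\sigma/\sqrt n)$. Without this one bit, it cannot improve on reporting $y_n$ by more than a constant factor. The two hard signals are piecewise constant with $O(\log n)$ jumps.

The construction writes a constant function as a sum of two bounded signals, apart from a remainder near lag $0$. The first signal is invisible to the endpoint vectors of $W$, and the second is invisible to those of $W'$. The two systems then extrapolate nearly the same data to different final values. An algebraic independence property of iterated filters provides such a decomposition for every pair.

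Theorem 3 also settles whether a general wavelet bound can be combined with the Haar guarantee. Let $\bar\theta_r$ be the average of the last $r$ values, and put
$$U^*(\theta)=\min_{1\le r\le n}\Big(\max_{2^j\le r}|\bar\theta_{2^j}-\theta_n|\ \vee\ \sigma/\sqrt r\Big).$$
Theorem 2 of Baby et al. bounds the Haar error by $\tilde O(U^*)$.

**Corollary 4.** *Let $W'$ have any filter other than the Haar filter, and let $n\ge C$. Suppose that, for every $\theta\in[-\sigma,\sigma]^n$ and under $N(0,\sigma^2)$ noise, an estimator satisfies*
$$|\hat\theta_n-\theta_n|\le\gamma\cdot\min\big\{U^*(\theta),\ B_n^{W'}(\theta)+\sigma/\sqrt n\big\}$$
*with probability at least $3/4$. Then $\gamma\ge c\sqrt n$. The estimator $y_n$ achieves $\gamma=2\sqrt n$.*

**Comparison with prior work.** Corollary 3 of Baby et al. states a fail-safe guarantee for a second-order system. It uses a larger quantity than $U^*$, defined through total variation. Corollary 4 shows that some such enlargement is unavoidable, whichever non-Haar filter or algorithm is used.

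## 4 Optimal Error Rates without Selection

We next show that the term $\sigma/\sqrt k$ is the entire price. Define the endpoint kernels of a system by
$$K_j^W=e_0-\sum_{\text{wavelets }\psi\text{ of level}\,\le j}\psi(0)\,\psi ,$$
where $e_0$ is the unit vector at lag $0$. For Haar wavelets, $K_j^W$ averages the last $2^j$ values.

**Assumption 5** (Regular library). The library $\mathcal W$ is finite. Let $N$ be its highest order. For every $W\in\mathcal W$, the functions $x\mapsto 2^jK_j^W(\lfloor2^jx\rfloor)$ converge in $L^2$ to a limit $\kappa^W$, and
$$\int x^i\kappa^W(x)\,dx\ne0\qquad\text{for }N(W)\le i\le N.$$

This assumption concerns the transforms only. The Haar system satisfies its conditions for every $N$. So does every Daubechies system of Appendix B.2 whose boundary zone is wide enough.

**Theorem 6.** *Under Assumption 5, let $W^*\in\mathcal W$ be any system of highest order. For $\theta\in\mathbb R^n$ and $\lambda>0$, put $Q=\lceil\log_2(n(2+\|\theta\|_\infty/\lambda))\rceil$. Then, at every time $t$,*
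$$B_t^{W^*}(\theta)\le CJ\sqrt Q\ \min_{1\le r\le n}\left\{\max_{1\le r'\le r}\Big(\frac1{r'}\sum_{s=0}^{r'-1}B^{\min}_{t-s}(\theta)^2\Big)^{1/2}+\frac\lambda{\sqrt r}\right\}.$$

The minimizing system on the right may differ from one term to the next. The proof shows that a signal which looks smooth to *some* system at each recent time is close to a polynomial. Causality is the key step: once a signal follows a polynomial for a short stretch, it cannot leave that polynomial unnoticed by all the systems.

For the minimax statement, define
$$\Theta(k,\eta)=\big\{\theta:\ \|\theta\|_\infty\le n\sigma,\ \ B^{\min}_t(\theta)\le\eta\ \text{ for } n-k<t\le n\big\}.$$
Let $\mathcal E(k,\eta)$ be the infimum of the errors that an estimator of $\theta_n$ can guarantee on this class with probability $3/4$, under $N(0,\sigma^2)$ noise.

**Corollary 7.** *Suppose that $\mathcal W$ satisfies Assumption 5 and contains two different filters. Take the smallest $\lambda$ allowed by Lemma 2 for $\delta=1/4$. For $1\le k\le n/C$ and $C\lambda/\sqrt n\le\eta\le\sigma$,*
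$$c\Big(\eta+\frac\sigma{\sqrt k}\Big)\ \le\ \mathcal E(k,\eta)\ \le\ C(\log n)^{3/2}\Big(\eta+\frac\lambda{\sqrt k}\Big).$$
*The estimator $\hat\theta_n^{W^*}$ attains the upper bound without knowing $k$ or $\eta$. For a library with a single system, $\mathcal E(k,\eta)\asymp\eta$ for every $k$.*

Summing Theorem 6 over time gives the following.

**Corollary 8.** *Under Assumption 5, choose $\lambda$ as in Lemma 2 with $\delta/n$ in place of $\delta$. With probability at least $1-\delta$,*
$$\sum_{t=1}^n(\hat\theta^{W^*}_t-\theta_t)^2\le CJ^3Q\Big(\lambda^2+\sum_{t=1}^n\min_{W\in\mathcal W}B_t^W(\theta)^2\Big).$$

**Comparison with prior work.** The minimum in Corollary 8 is inside the sum. Guarantees for tracking the best expert charge for each switch (Herbster and Warmuth, 1998), and for general experts they must. For example, if the $\theta_t$ are independent and uniform on $\{0,\sigma\}$, one of two constant experts is exact at every step, yet every estimator has expected cumulative error $\Omega(n\sigma^2)$. For wavelet bounds no such charge is needed.

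The requirement that $W^*$ have highest order cannot be dropped. For $\theta_t=\sigma t$ and $\lambda\ge\sigma$, the Haar bound is $\Omega(\sigma)$ at every time. A system of order at least $2$ has bound $O(\lambda/\sqrt n)$ for all $t\ge n/2$.

## 5 Conclusion, Limitations and Future Work

Competing with the best wavelet at one prescribed time is impossible. If the library has been accurate for $k$ steps, the price of not knowing the best system is $\sigma/\sqrt k$, up to logarithms. A fixed system of highest order pays only this price, and over the whole horizon it matches the step-by-step oracle.

Several questions remain. The constant in Theorem 6 comes from compactness, so its dependence on the library is not explicit. It may be large, and lower-order wavelets can still be preferable in practice. We have not optimized the logarithmic factors. Finally, we treat orthonormal boundary-adapted transforms, and make no claim for periodic or reflected extensions of the data.

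## A Related Work

**Basis selection.** Donoho and Johnstone (1994) compete with one basis chosen for the whole signal. Recent comparisons of transforms also use global oracle risk (Kulkarni and Vidakovic, 2026). Our benchmark is the point-wise bound of Baby et al. (2025), minimized separately at each time.

**Point-wise adaptation.** Adapting between two convex classes can cost a power of the sample size (Efromovich and Low, 1994; Cai and Low, 2005). The two-point argument that ends our lower bound is standard in that literature. Our contribution is the construction of the two points for every pair of filters and every $k$.

Goldenshluger and Lepski (2008) and Juditsky and Nemirovski (2009) compete with linear filters whose bias is controlled over a neighborhood of the target. Theorem 3 shows that a neighborhood is necessary even for two wavelets. Theorem 6 allows a different system at each point of it.

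**Non-stationary online learning.** Baby and Wang (2020) use higher-order wavelets to obtain near-optimal cumulative rates over classes of piecewise polynomial trends. Corollary 8 is a signal-by-signal comparison with a switching oracle.

**Techniques.** Comparing the approximation errors of two fixed kernels is classical (Shapiro, 1968). That theory uses Fourier multipliers, which do not apply directly when the kernel changes with position. We use the blow-up method from regularity theory (Simon, 1997), together with Richardson extrapolation. The link between periodic zeros and linear independence in Lemma 10 is standard (Ron, 1989).

## B Preliminaries

### B.1 Wavelets on the Line

The facts in this subsection are standard (Daubechies, 1992, Chapters 5 and 6). Let $H$ be a filter of degree at most $m$. Its scaling function $\varphi$ is supported in $[0,m]$, has unit $L^2$ norm, and has the entire Fourier transform
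$$\hat\varphi(\omega)=\prod_{l\ge1}H(e^{-\mathrm i\omega/2^l})/\sqrt2 .$$

We identify a finitely supported sequence $x$ with $\sum_sx(s)z^s$. Put
$$\phi_j=\prod_{l=0}^{j-1}H(z^{2^l}),\qquad \phi_{j,i}=\phi_j(\cdot-2^ji).$$
The sequence $\phi_j$ is supported in $[0,m(2^j-1)]$.

The line wavelet $\psi_{j,i}$ is a combination of $\phi_{j-1,2i},\dots,\phi_{j-1,2i+m}$. Its support starts at $2^ji$ and lies in $[2^ji,2^j(i+m))$. For each $q$, the $\psi_{j,i}$ with $j\le q$ and the $\phi_{q,i}$ form an orthonormal basis of $\ell^2(\mathbb Z)$. If $(1+z)^N$ divides $H$, the line wavelets annihilate polynomials of degree less than $N$.

Finally,
$$2^{j/2}\phi_j(\lfloor2^jx\rfloor)\to\varphi(x)\quad\text{in }L^2,\tag{1}$$
because the Fourier transforms converge point-wise and all the norms equal $1$.

### B.2 Boundary-Adapted Systems

We apply the recipe of Cohen et al. (1993) to sampled polynomials.

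**Lemma 9.** *Suppose that $(1+z)^N$ divides the filter $H$, and let $N'\ge N\ge1$. There is a wavelet system with filter $H$ and order $N$ whose rescaled kernels converge in $L^2$ to a function with nonzero moments of orders $N,\dots,N'$.*

*Proof.* **Spaces.** Fix an integer $\rho\ge1$, the width of the boundary zone. For a polynomial $p$ of degree less than $N$, define on the nonnegative integers
$$\beta_{j,p}=p-\sum_{i\ge\rho}\langle p,\phi_{j,i}\rangle\phi_{j,i}.$$
The sum over all $i\in\mathbb Z$ reproduces $p$. Hence $\beta_{j,p}$ is supported in $[0,(\rho+m)2^j)$. It equals $p$ on $[0,\rho2^j)$ and is orthogonal to $\phi_{j,i}$ for $i\ge\rho$.

For $j\ge1$, let $V_j$ be the closed span of these $\beta_{j,p}$ and $\phi_{j,i}$, and let $V_0=\ell^2$. The spaces are nested. Indeed, both $\phi_{j,i}$ for $i\ge\rho$ and $\beta_{j,p}-\beta_{j-1,p}$ are finite combinations of the $\phi_{j-1,i'}$ with $i'\ge\rho$.

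**Basis.** Let $K_j$ be the projection of $e_0$ onto $V_j$. It lies in the span of the $\beta_{j,p}$, and
$$\langle K_j,p\rangle=\langle K_j,\beta_{j,p}\rangle=p(0).$$
Every $\psi\in V_{j-1}\ominus V_j$ satisfies $\psi(0)=\langle\psi,K_{j-1}-K_j\rangle$. The line wavelets $\psi_{j,i}$ with $i\ge\rho$ lie in this space and vanish at $0$.

We may therefore choose an orthonormal basis of $V_{j-1}\ominus V_j$ containing these line wavelets and the normalization of $K_{j-1}-K_j$, if the latter is nonzero. No other basis vector is an endpoint vector. Similarly, choose a basis of $V_J$ containing $K_J/\|K_J\|$. This gives (W1), (W3) and the counting and support conditions of (W2).

**Convergence.** By (1), $\beta_{j,p(\cdot/2^j)}(\lfloor2^jx\rfloor)$ converges in $L^2(0,\infty)$ to
$$\beta_p=p-\sum_{i\ge\rho}\langle p,\varphi(\cdot-i)\rangle\varphi(\cdot-i).$$
The map $p\mapsto\beta_p$ is injective, since $\beta_p=p$ on $[0,\rho)$. The Gram matrices thus converge to an invertible matrix. It follows that the rescaled $K_j$ converge to the function $\kappa$ in the span of the $\beta_p$ with $\langle\kappa,\beta_p\rangle=p(0)$.

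In particular $2^j\|K_j\|^2\to\|\kappa\|^2>0$. The squared endpoint values are $\|K_{j-1}\|^2-\|K_j\|^2$ and $\|K_J\|^2$. This proves the rest of (W2).

**Moments.** As $\rho\to\infty$, the function $\beta_{p(\cdot/\rho)}(\rho x)$ converges to $p\mathbf 1_{[0,1]}$ in $L^2$. Indeed, it equals $p$ on $[0,1)$, vanishes beyond $1+m/\rho$, and has norm $O(\rho^{-1/2})$ in between. Hence $\rho\kappa(\rho x)$ converges to $P\mathbf 1_{[0,1]}$, where $P$ is the polynomial of degree less than $N$ with $\int_0^1Pp=p(0)$ for all such $p$.

The moment $\int_0^1x^iP(x)\,dx$ is a rational function of $i$ whose numerator has degree at most $N-1$. It equals $1$ at $i=0$ and vanishes at $i=1,\dots,N-1$, so it has no other zeros. For large $\rho$, the moments of $\kappa$ of orders $N,\dots,N'$ are therefore nonzero. This also shows that the order is exactly $N$. ∎

For the Haar filter, $\rho=1$ gives the usual Haar basis and $\kappa=\mathbf 1_{[0,1]}$.

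## C Proof of Theorem 3

Let $H\ne H'$ be the two filters and let $m$ be the larger degree. Primes denote objects built from $H'$. The degree of a rational function is the larger of the degrees of its reduced numerator and denominator.

### C.1 Different Filters Become Independent

**Lemma 10.** *For all large $q$, the polynomials $z^r\phi_q$ and $z^r\phi'_q$, for $0\le r\le m$, are linearly independent over the field $\mathbb R(z^{2^q})$.*

*Proof.* Put $\ell=2^q$ and $T=H'/H$. Suppose that
$$\Big(\sum_{r=0}^m\alpha_r(z^\ell)z^r\Big)\phi_q=\Big(\sum_{r=0}^m\alpha'_r(z^\ell)z^r\Big)\phi'_q$$
for polynomials $\alpha_r,\alpha_r'$ that are not all zero. If $\ell>m$, both sides are nonzero polynomials.

**Step 1: a functional equation.** Choose $w\ne0$ so that neither side vanishes at any root of $z^\ell=w$. The rational function
$$R_0(z)=\sum_r\alpha_r(w)z^r\Big/\sum_r\alpha'_r(w)z^r$$
then satisfies the case $i=0$ of
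$$\deg R_i\le m,\qquad R_i(z)=\prod_{l=0}^{q-i-1}T(z^{2^l})\quad\text{whenever }z^{2^{q-i}}=w.\tag{2}$$
All factors in (2) are finite and nonzero.

Suppose that (2) holds and $2^{q-i}>4m$. The function $R_i/T$ has degree at most $2m$. It takes the same value at $z$ and $-z$ for more than $4m$ points $z$, so it is even. Hence
$$R_i(z)=T(z)R_{i+1}(z^2),$$
and $R_{i+1}$ again satisfies (2).

For large $q$, this produces $R_0,\dots,R_{s+1}$ with $2^s>2m$. Dividing consecutive identities shows that $R_0/R_1$ is a rational function of $z^{2^s}$. Its degree is at most $2m$, so it is constant. Thus $T(z)$ is a constant multiple of $R_1(z)/R_1(z^2)$.

Factor out the zero or pole of $R_1$ at $1$, and use $T(1)=1$. We obtain an integer $e$ and a rational function $S$ with $S(1)=1$ such that
$$H'(z)\Big(\frac{1+z}2\Big)^e=H(z)\frac{S(z)}{S(z^2)}.\tag{3}$$
After exchanging the filters if necessary, we may assume $e\ge0$.

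**Step 2: the equation forces $H=H'$.** Multiplying (3) over $z=e^{-\mathrm i\omega/2^l}$ for $l\ge1$ gives the identity of meromorphic functions
$$S(e^{-\mathrm i\omega})\Big(\frac{1-e^{-\mathrm i\omega}}{\mathrm i\omega}\Big)^e\hat\varphi'(\omega)=\hat\varphi(\omega).\tag{4}$$
Here $\hat\varphi'$ is the transform of the second scaling function.

Neither transform vanishes on a whole set $\omega+2\pi\mathbb Z$ with $\omega\in\mathbb C$. Indeed, the values of $\hat\varphi$ on this set are the Fourier coefficients of $\sum_ie^{-\mathrm i\omega(x-i)}\varphi(x-i)$. That periodic function is nonzero, because the translates of $\varphi$ are orthonormal and compactly supported.

By (4), a zero of $S$ in $\mathbb C\setminus\{0\}$ would give such a set of zeros for $\hat\varphi$. A pole, which cannot be at $1$, would give one for $\hat\varphi'$. So $S$ is a power of $z$.

Taking $L^2$ norms in (4) now forces $e=0$, since the factor in parentheses has modulus below $1$ for real $\omega\ne0$. By (3), $H'/H$ is a power of $z$. Both filters are nonzero at $0$, so $H=H'$, a contradiction. ∎

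### C.2 Signals Invisible to One System

Call a finitely supported sequence $x$ *$(H,q,k)$-null* if
$$\langle x,\phi_q(\cdot-r-2^qi)\rangle=0\qquad\text{for all }i\in\mathbb Z\text{ and }0\le r<k.$$
Define the dilation $(D_jx)(s)=x(\lfloor s/2^j\rfloor)$.

**Lemma 11.** *Suppose that $x$ is $(H,q,m+1)$-null and supported in $[s_0,\infty)$, where $s_0=1+(L+m)2^q$. If $q+j\le J$ and $0\le r<2^j$, then $(D_jx)(\cdot+r)$ is orthogonal to all endpoint vectors of $W_J$.*

*Proof.* Let $c_{r,a}$ be the sum of $\phi_j(s)$ over those $s$ with $\lfloor(s+r)/2^j\rfloor=a$. It vanishes unless $0\le a\le m$. Since $\phi_{q+j}=\sum_v\phi_q(v)\phi_{j,v}$, we have
$$\langle(D_jx)(\cdot+r),\phi_{q+j,i}\rangle=\sum_{a=0}^mc_{r,a}\sum_v\phi_q(v)\,x(v+a+2^qi)=0.$$

Thus $(D_jx)(\cdot+r)$ is a finite combination of line wavelets of levels at most $q+j$ that meet its support. That support lies beyond $(L+m)2^{q+j}$, so these wavelets are supported in $[L2^{q+j},\infty)$. By (W1) they belong to $W_J$, and none of them is an endpoint vector. ∎

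**Lemma 12.** *There are $q\ge1$ and finitely supported sequences $u,f,f'$ on the nonnegative integers such that:*

- *$u(0)=u(1)=1$ and $D_1u-u=f+f'$;*
- *$f$ is $(H,q,m+1)$-null and $f'$ is $(H',q,m+1)$-null;*
- *$f$ and $f'$ are supported in $[s_0,\infty)$, with $s_0$ as in Lemma 11.*

*Proof.* Take $q$ from Lemma 10, and put $\ell=2^q$ and $\Lambda=\mathbb R[z^\ell,z^{-\ell}]$. The finitely supported sequences on $\mathbb Z$ form a free $\Lambda$-module of rank $\ell$.

For $0\le r\le m$, define the $\Lambda$-linear functionals
$$(Ax)_r=\sum_i\langle x,\phi_q(\cdot-r-\ell i)\rangle z^{\ell i},$$
and define $A'$ in the same way. A linear relation among these $2m+2$ functionals becomes a relation among the polynomials of Lemma 10 once $z^\ell$ is replaced by $z^{-\ell}$ in its coefficients. So the stacked matrix of $A$ and $A'$ has full row rank.

By Cramer's rule, this matrix has a right inverse up to a nonzero scalar $P\in\Lambda$. Applying that inverse to $(Ax,0)$ gives a $\Lambda$-linear map $X$ with
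$$AXx=P\cdot Ax,\qquad A'Xx=0.$$
Multiplying both by a power of $z^\ell$, we may assume that $P$ is a polynomial with $P(0)\ne0$. Since $X$ commutes with shifts by $\ell$, it moves the left end of a support down by at most a constant $C_0$.

Write $P(z)=P_1(z^2)$ and $s_1=s_0+C_0$. Let $u$ be the product of $PP_1$ with the Taylor polynomial of degree less than $s_1$ of $1/((1-z)PP_1)$. Its first $s_1$ coefficients equal $1$.

The sequence $g=D_1u-u$ corresponds to the polynomial $(1+z)u(z^2)-u(z)$. It is divisible by $P$ and vanishes below lag $s_1$. Set
$$f'=X(g/P),\qquad f=g-f'.$$
Then $Af=0$ and $A'f'=0$, and both sequences vanish below lag $s_0$. ∎

### C.3 The Two Signals

Choose $\Gamma\ge2^q$ so that $u,f,f'$ are supported in $[0,\Gamma)$. Let $j_0=\lceil\log_2k\rceil$, and let $j_1$ be the largest integer with $\Gamma2^{j_1}\le n$. If $k\le n/(2\Gamma)$, then $j_0\le j_1$ and $q+j_1\le J$.

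For $\Delta>0$, define the signals by their lags from time $n$:
$$\theta^n=\Delta\Big(D_{j_1}u-\sum_{j=j_0}^{j_1-1}D_jf\Big),\qquad(\theta')^n=\Delta\sum_{j=j_0}^{j_1-1}D_jf'.$$
Both are supported on lags below $n$. The $j$th summands are supported in $[2^j,\Gamma2^j)$, and each lag lies in at most $1+\log_2\Gamma$ of these intervals. So both signals have sup-norm at most $C\Delta$.

**The bounds.** Let $0\le r<k$. By Lemma 11 applied to $W'$, we have $B^{W'}_{n-r}(\theta')=0$.

By the same lemma applied to $W$, the endpoint coefficients of $\theta^{n-r}$ equal those of $\Delta(D_{j_1}u)(\cdot+r)$. This sequence is constant on $[0,2^{j_1})$. By (W2) and (W3), all endpoint wavelet coefficients at levels with $L2^j\le2^{j_1}$ vanish. The remaining vectors contribute at most $C\lambda2^{-j_1/2}\le C\lambda/\sqrt n$ to $B^W_{n-r}(\theta)$.

**Indistinguishability.** Since $D_j(f+f')=D_{j+1}u-D_ju$, the difference telescopes to $\theta^n-(\theta')^n=\Delta D_{j_0}u$. Hence
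$$\theta_n-\theta_n'=\Delta,\qquad\|\theta-\theta'\|_2\le\Delta\sqrt{2k}\,\|u\|_2.$$
Take $\Delta=c\sigma/\sqrt k$ with $c$ small. Both signals then lie in $[-\sigma,\sigma]^n$. By Pinsker's inequality, the two laws of the data have total variation distance at most $\|\theta-\theta'\|_2/(2\sigma)\le1/3$.

No estimate is at distance less than $\Delta/2$ from both final values. The two probabilities of an error of at least $\Delta/2$ therefore sum to at least $2/3$. ∎

## D Proof of Theorem 6

In this appendix, "polynomial" means a polynomial of degree less than the highest order $N$. We write $(K*\theta)_s=\sum_{a\ge0}K(a)\theta_{s-a}$.

### D.1 Equalizing the Orders

**Lemma 13.** *For every $W\in\mathcal W$ and all large $j$, there is an affine combination $\tilde K_j^W$ of $K^W_j,\dots,K^W_{j-N}$ that reproduces polynomials and has coefficients bounded uniformly in $j$. The rescaled $\tilde K_j^W$ converge in $L^2$ to a function $\tilde\kappa^W$ supported in $[0,L]$. This function has integral $1$, zero moments of orders $1,\dots,N-1$, and a nonzero moment of order $N$.*

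*Proof.* By (W3), each $K_j^W$ has sum $1$ and zero moments of orders $1,\dots,N(W)-1$. Put $d=N-N(W)$. We seek $c_0,\dots,c_d$ with sum $1$ such that $\sum_lc_lK^W_{j-l}$ has zero moments of orders $N(W),\dots,N-1$.

Let $\mu_i$ be the $i$th moment of $\kappa^W$, and let $c(x)=\sum_lc_lx^l$. After the $i$th moment equation is divided by $2^{ji}$, the linear system converges to
$$c(1)=1,\qquad\mu_i\,c(2^{-i})=0\quad(N(W)\le i<N).$$
By Assumption 5, this is an invertible Vandermonde system. So solutions exist for large $j$ and converge.

The $N$th moment of the limit is $\mu_Nc(2^{-N})$. It is nonzero because $c$ has degree at most $d$ and already has $d$ other roots. ∎

### D.2 A Mean Value Property with Switching

For integers $i\ge0$, put $\kappa^W_i(x)=2^i\tilde\kappa^W(2^ix)$.

**Lemma 14.** *Let $f$ be square integrable on bounded subsets of $(-\infty,0)$. Suppose that for almost every $x<0$ there is a $W\in\mathcal W$ such that $f(x)=(\kappa_i^W*f)(x)$ for all $i\ge0$. Then $f$ equals a polynomial almost everywhere on $(-2,0)$.*

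*Proof.* The functions $g_i^W=\kappa^W_i*f$ are continuous, and they converge to $f$ locally in $L^2$ as $i\to\infty$. The sets
$$Z_W=\{x<0:\ g_i^W(x)=g_0^W(x)\text{ for all }i\}$$
are relatively closed. Their finite union has full measure, so it is the whole half-line. Hence some $Z_W$ contains an interval $I=(a,b)$ with $b<-2$. For this $W$ and every $i$, we have $g_i^W=f$ almost everywhere on $I$.

Let $\zeta$ be smooth and compactly supported in $I$, and let $\mu\neq0$ be the $N$th moment of $\tilde\kappa^W$. Taylor's formula gives
$$0=\int(g_i^W-f)\zeta=2^{-iN}\frac{\mu}{N!}\int f\zeta^{(N)}+O(2^{-i(N+1)}).$$
So the $N$th distributional derivative of $f$ vanishes on $I$, and $f$ equals a polynomial $p$ there.

Now fix $i$ with $L2^{-i}<b-a$, and put $w=f-p$. All the kernels reproduce $p$. For almost every $x\in(b,0)$, we therefore have $w(x)=(\kappa_i^{W}*w)(x)$ for some $W$ depending on $x$. This convolution uses only values in $(a,x]$, and $w=0$ on $I$. By Cauchy–Schwarz,
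$$w(x)^2\le\max_W\|\kappa_i^W\|_2^2\int_b^xw^2.$$
Grönwall's inequality gives $w=0$ almost everywhere on $(b,0)$. ∎

### D.3 A Contraction Inequality

Let $E_h(t)$ be the $\ell^2$ distance from $\theta$ to the polynomials on the integer window $(t-2h,t]$.

**Lemma 15.** *There is an integer $M$, depending only on $\mathcal W$, with the following property. Let $\theta$ be any sequence and let $h\ge M$ be a power of two. Suppose that each $s\in(t-Mh,t]$ is assigned a system $W_s$, a level $j_s\ge 0$ and a number $\varepsilon_s$ such that*
$$|\theta_s-(K_j^{W_s}*\theta)_s|\le\varepsilon_s\quad(0\le j\le j_s),\qquad\sum_s2^{-j_s}\le1/M.$$
*Then*
$$E_h(t)\le\tfrac12\max_{0\le i\le M}E_h(t-ih)+M\|\varepsilon\|_2.$$

*Proof.* Suppose that there is a counterexample for every $M$. We let $M\to\infty$, so that $h\to\infty$ as well, and pass to subsequences freely.

**Normalization.** Translate and scale so that $t=0$ and $E_h(0)=1$. Then $E_h(-ih)\le2$ for $i\le M$, and $\|\varepsilon\|_2\le1/M$. Also, every $j_s$ is at least $\log_2M$.

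Let $v$ be $\theta$ minus its least-squares polynomial on $(-2h,0]$. By Lemma 13, there is a fixed $j_*$ such that
$$|v_s-(\tilde K_j^{W_s}*v)_s|\le C\varepsilon_s\qquad(j_*\le j\le j_s).\tag{5}$$
Put $f_M(x)=\sqrt h\,v_{\lceil hx\rceil}$ for $x\le0$. Its norm on $(-2,0)$ is $1$.

**Weak limits.** On each window $(-i-2,-i]$ with $i\le M$, the function $f_M$ is within distance $2$ of a sampled polynomial. Consecutive windows overlap in half their length. For large $h$, the norm of a sampled polynomial on a window is at most $C$ times its norm on either half.

By induction on $i$, the $f_M$ are bounded in $L^2(-R,0)$ for each fixed $R$ and all large $M$. We may assume that they converge weakly to some $f$ on every such interval.

Let $\chi_M^W$ be the indicator of $\{x:W_{\lceil hx\rceil}=W\}$. We may assume that it converges weak-$*$ to a function $\chi^W\ge0$, with $\sum_W\chi^W=1$.

Fix $i\ge0$ and put $j=\log_2h-i$. The kernels $h\tilde K_j^W(\lfloor hx\rfloor)$ converge strongly in $L^2$ to $\kappa_i^W$. Together with the continuity of translation in $L^2$, this gives
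$$\sqrt h\,(\tilde K_j^W*v)_{\lceil hx\rceil}\to g_i^W(x):=(\kappa_i^W*f)(x).\tag{6}$$
The convergence is point-wise and locally bounded, so it also holds in $L^2(-R,0)$.

**Exceptional times.** Let $S$ be the set of $s\in(-Rh,0]$ with $2^{j_s}<h$. Then $|S|/h\le1/M$. Apply (5) with $j=j_s$, and use Cauchy–Schwarz with $\|\tilde K^W_j\|_2^2\le C2^{-j}$. This yields
$$\sum_{s\in S}v_s^2\le C\|\varepsilon\|_2^2+C\|f_M\|^2_{L^2(-R-L-1,0)}\sum_s2^{-j_s}\longrightarrow0.$$
So $S$ has vanishing measure and carries vanishing energy. Outside $S$, (5) applies at level $\log_2h-i$. Combining it with (6), we get for every $i$
$$f_M-\sum_W\chi_M^Wg_i^W\to0\quad\text{in }L^2(-R,0).\tag{7}$$

**The limit.** The indicators $\chi^W_M$ have disjoint supports. Comparing (7) for two indices $i,i'$ therefore gives
$$\int_{-R}^0\chi^W(g_i^W-g_{i'}^W)^2=0.$$
Letting $i'\to\infty$ shows that $\chi^W(g_i^W-f)=0$ almost everywhere, for every $i$ and $W$. At almost every point some $\chi^W$ is positive. By Lemma 14, $f$ is a polynomial on $(-2,0)$.

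The same identity gives $\int_{-R}^0\chi^W_M(g_0^W-f)^2\to0$. With (7), this shows that $f_M\to f$ strongly. Thus $f$ has norm $1$ on $(-2,0)$. By the choice of $v$, it is also orthogonal to all polynomials there, a contradiction. ∎

### D.4 Completing the Proof

Fix $t$ and $r$, and let $\eta$ be the expression in braces in Theorem 6. Write $b_s=B_s^{\min}(\theta)$, which is zero for $s\le0$.

For each $s$, let $W_s$ attain this minimum. Let $j_s\in\{0,\dots,J\}$ be the largest level such that all endpoint wavelet coefficients of $\theta^s$ in $W_s$, up to that level, have modulus at most $\lambda$. By the definition of the kernels,
$$|\theta_s-(K_j^{W_s}*\theta)_s|\le b_s\qquad(0\le j\le j_s).$$

If $j_s<J$, then (W2) gives $b_s\ge\lambda L^{-1}2^{-(j_s+1)/2}$. In all cases, therefore, $2^{-j_s}\le2L^2b_s^2/\lambda^2+1/n$. Since $1/n\le1/r\le\eta^2/\lambda^2$, we have for every $r'\le r$
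$$\sum_{t-r'<s\le t}b_s^2\le r'\eta^2,\qquad\sum_{t-r'<s\le t}2^{-j_s}\le Cr'\eta^2/\lambda^2.\tag{8}$$

Put $h_*=c\lambda^2/(Q\eta^2)$ with $c$ small, and let $h$ be a power of two with $M\le h\le h_*$. Then $QMh\le r$. For $r'=QMh$, the second sum in (8) is at most $1/M$.

Let $e_l=\max_{0\le i\le lM}E_h(t-ih)$. Lemma 15 gives
$$e_l\le\tfrac12e_{l+1}+M\sqrt{QMh}\,\eta\qquad(0\le l<Q).$$
Moreover, $2^{-Q}e_Q\le2^{-Q}\|\theta\|_2\le\lambda/\sqrt n\le\eta$. Iterating, we obtain
$$E_h(t)\le C\sqrt{Qh}\,\eta.\tag{9}$$

Now consider an endpoint wavelet $\psi$ of $W^*$ at level $j$. Let $h_j$ be the least power of two that is at least $LM2^j$.

- If $h_j\le h_*$, then $|\langle\psi,\theta^t\rangle|\le E_{h_j}(t)$, because $\psi$ has norm $1$ and annihilates polynomials. By (9) and (W2), this level contributes at most $C\sqrt Q\,\eta$ to $B_t^{W^*}(\theta)$.
- The levels with $h_j>h_*$ contribute a geometric sum, which is at most $C\lambda/\sqrt{h_*}\le C\sqrt Q\,\eta$.

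The scaling vectors contribute at most $C\lambda2^{-J/2}\le C\eta$. Adding these terms gives $B_t^{W^*}(\theta)\le CJ\sqrt Q\,\eta$. ∎

## E Other Omitted Proofs

**Proof of Lemma 2.** There are at most $L(J+1)$ endpoint vectors, and the noise in each coefficient is $\sigma$-sub-Gaussian. With probability at least $1-\delta$, all these noise terms have modulus at most $\lambda$.

For $|\xi|\le\lambda$, the number $T_\lambda(\beta+\xi)$ lies between $0$ and $\beta$, and is within $2\lambda$ of $\beta$. Its error is thus at most $2(|\beta|\wedge\lambda)$. Multiply by $|\psi(0)|$ and sum. ∎

**Proof of Corollary 4.** Apply Theorem 3 with $k=1$ and $W$ the Haar system. By Appendix C.3, the endpoint Haar coefficients of $\theta$ vanish at all levels with $2^j\le n/C$. Hence $\bar\theta_{2^j}=\theta_n$ at these levels, and $U^*(\theta)\le C\sigma/\sqrt n$. Also $B_n^{W'}(\theta')=0$.

On both signals, the assumed error bound is therefore at most $C\gamma\sigma/\sqrt n$. Theorem 3 forces $\gamma\ge c\sqrt n$.

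Conversely, the minimum is always at least $\sigma/\sqrt n$, and $|y_n-\theta_n|\le2\sigma$ with probability at least $3/4$. ∎

**Proof of Corollary 7.** On $\Theta(k,\eta)$ we have $Q=O(\log n)$. The upper bound follows from Lemma 2 and Theorem 6 with $r=k$. Theorem 3 gives the lower bound $c\sigma/\sqrt k$.

For the term $\eta$, compare the zero signal with the signal that equals $\eta/2$ at time $n$ and zero elsewhere. Since $\sum_\psi\psi(0)^2=1$, both belong to $\Theta(k,\eta)$. Their data distributions have total variation distance at most $1/4$. So every estimator errs by at least $\eta/4$, with probability at least $3/8$, on one of them.

This last argument also applies to a single system, for which Lemma 2 gives the upper bound $2\eta$. ∎

**Proof of Corollary 8.** With $b_t=B_t^{\min}(\theta)$,
$$\max_{1\le r'\le n}\frac1{r'}\sum_{s=0}^{r'-1}b_{t-s}^2\le\sum_{s=0}^{n-1}\frac{b_{t-s}^2}{s+1}.$$
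Apply Theorem 6 with $r=n$, square, and sum over $t$. This gives
$$\sum_tB_t^{W^*}(\theta)^2\le CJ^2Q\Big(\lambda^2+(1+\log n)\sum_tb_t^2\Big).$$
Lemma 2 and a union bound over $t$ finish the proof. ∎
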